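# Logically-Consistent Testing Schemes Whose Tests Are All Admissible

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fully logically-consistent testing scheme accepts exactly the hypotheses that contain a point estimate. Which estimators make every one of the resulting tests admissible? We show that, in a continuous exponential family, such an estimator is either an affine function of the sufficient statistic or confined to a line. Only measurability of the estimator is assumed. For a normal mean, the qualifying estimators not confined to a line are exactly the posterior means under normal priors, with flat and degenerate directions allowed. Thus the sample mean yields an admissible test of every Borel hypothesis in every dimension, whereas the James–Stein estimator does not. With two or more parameters, maximum likelihood qualifies only in the normal family with known covariance. We also prove that, for a normal mean, no prior that is not concentrated on a line admits logically-consistent Bayes tests under strict, sample-independent losses. The main tool is a rigidity theorem for sets on which the kernel $e^{\langle t,\theta\rangle}$ has non-negative principal minors.

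**Keywords:** admissibility; Bayes tests; exponential families; logical consistency; multiple hypothesis testing

## 1. Introduction

> Without hoping to know whether each separate hypothesis is true or false, we may search for rules to govern our behaviour with regard to them, in following which we insure that, in the long run of experience, we shall not be too often wrong.
>
> —J. Neyman and E. S. Pearson [1]

Someone who tests many hypotheses on the same data would like the answers not to contradict one another. Requirements of this kind go back to Lehmann [2] and Gabriel [3]. Izbicki and Esteves [4] and Silva et al. [5] showed that imposing coherence, invertibility and union consonance together leaves a single method: estimate the parameter, and accept a hypothesis if it contains the estimate.

Silva et al. asked whether such tests can be Bayes tests. They proved that no family of strict losses achieves this for all priors at once. They also gave two positive results. In one, the likelihood is chosen to suit the tests; in the other, the losses depend on the sample. Later work moved to tests that may remain undecided [6,7]. These results leave open what happens in a given model with ordinary losses. Can a logically-consistent scheme at least avoid tests that another test beats at every parameter value? If so, which estimator should be used?

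We have not found this question in the literature. The classical admissibility theorems for multiparameter exponential families rest on convexity of acceptance regions or of their sections [8–10]. Karlin [11] allows hypotheses made of several intervals, but in one dimension. Admissibility of each component of a multiple test has been studied for finite lists of hypotheses about coordinates [12]. Here the hypotheses are arbitrary, and one estimator must serve all of them.

Section 2 sets up the problem. Section 3 shows that only two types of estimator can generate admissible schemes, and that both types occur. Section 4 treats the normal mean. Section 5 returns to Bayes tests and proves an impossibility theorem for a single prior. Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2. Admissible Testing Schemes

Throughout, the model is an exponential family
$$P_\theta(dx)=e^{\langle\theta,T(x)\rangle-\kappa(\theta)}\mu(dx),\qquad x\in\mathcal X,$$
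where $\mu$ is $\sigma$-finite and the natural parameter space $N\subseteq\mathbb R^d$ is open. We assume that the family is *continuous*: $T$ takes values in an open convex set $C\subseteq\mathbb R^d$, and its law has the same null sets as Lebesgue measure on $C$. The parameter space $\Theta$ is any nonempty Borel subset of $N$, and the hypotheses are the Borel subsets of $\Theta$.

**Definition 1.** (Logically-consistent testing scheme [4,5]) *A testing scheme (TS) assigns to each hypothesis $A$ a measurable test $\varphi_A:\mathcal X\to\{0,1\}$, where 1 means rejection. It is logically consistent if it satisfies:*

- *coherence: $\varphi_A\ge\varphi_B$ whenever $A\subseteq B$;*
- *invertibility: $\varphi_{A^c}=1-\varphi_A$;*
- *countable union consonance: $\varphi_{\cup_iA_i}\ge\min_i\varphi_{A_i}$.*

The following fact is Theorem 1 of [5] when $\Theta$ is countable; see also [4].

**Lemma 1.** *A TS is logically consistent if, and only if, it is generated by a measurable estimator $\delta:\mathcal X\to\Theta$, that is, $\varphi_A=\mathbb I(\delta\notin A)$ for all $A$.*

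**Definition 2.** (Admissible TS) *A randomized test $\psi:\mathcal X\to[0,1]$ dominates $\varphi_A$ if*
$$\mathbb E_\theta\psi\le\mathbb E_\theta\varphi_A\ \text{ for }\theta\in A,\qquad \mathbb E_\theta\psi\ge\mathbb E_\theta\varphi_A\ \text{ for }\theta\in\Theta\setminus A,\tag{1}$$
*with strict inequality somewhere. A TS is admissible if none of its tests is dominated.*

A loss $L_A:\{0,1\}\times\Theta\to\mathbb R$ is *strict* if $L_A(1,\theta)-L_A(0,\theta)$ is positive on $A$ and negative off $A$. Definition 2 is ordinary admissibility under any strict loss. It therefore requires no choice of prior or of losses.

**Example 1.** (A shifted estimator) Let $X\sim N(\theta,1)$, $\delta=X+1$ and $A=\{\theta:\cos\pi\theta<0\}$. The TS generated by $\delta$ accepts $A$ when $\cos\pi X>0$. Hence $\psi=\varphi_A+\cos\pi X$ takes values in $[0,1]$. Since $\mathbb E_\theta(\psi-\varphi_A)=e^{-\pi^2/2}\cos\pi\theta$, this test dominates $\varphi_A$.

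## 3. The Two Types of Estimator

**Definition 3.** (Affine type and line type) *An estimator is of affine type if $\delta=MT+b$ almost surely, with $M$ symmetric and positive semidefinite. It is of line type if $\delta=b+f(\langle\omega,T\rangle)\,\omega$ almost surely, with $\omega$ a unit vector and $f$ non-decreasing.*

**Theorem 1.** *If the TS generated by $\delta$ is admissible, then $\delta$ is of affine type or of line type. It suffices that the tests of relatively open hypotheses be admissible.*

An estimator of line type accepts, with probability one, the hypothesis that $\theta$ lies on a fixed line. Unless one is willing to do this, Theorem 1 leaves only a finite-dimensional set of candidates.

**Example 2.** (Unknown mean and variance) For a normal sample of size $n\ge2$, we have $T=(\sum X_i,\sum X_i^2)$, $C=\{t:t_2>t_1^2/n\}$ and $N=\{\theta:\theta_2<0\}$. If $MT+b\in N$ almost surely, letting $t_2\to\infty$ gives $M_{22}=0$, so $M$ has rank at most one. Thus every admissible logically-consistent TS almost surely accepts one fixed linear relation between the mean and the variance.

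Theorem 1 comes from a statement about determinants.

**Definition 4.** ($P_0$-set) *A set $G\subseteq\mathbb R^d\times\mathbb R^d$ is a $P_0$-set if*
$$\det\big[e^{\langle t_i,\theta_j\rangle}\big]_{i,j=1}^n\ge0\quad\text{for all }n\text{ and all }(t_1,\theta_1),\dots,(t_n,\theta_n)\in G.$$

The name, and the link between principal minors and sign reversal used in the proofs, come from the theory of $P$- and $P_0$-matrices [13,14]. There are two classical sources of $P_0$-sets. Graphs of line type qualify because the kernel $e^{st}$ on $\mathbb R\times\mathbb R$ is totally positive. Graphs of affine type qualify because the kernel $e^{\langle t,Mt'\rangle}$ is positive semidefinite. Over an open convex set, however small, there is no third source.

**Theorem 2.** *Let $C\subseteq\mathbb R^d$ be nonempty, open and convex. Let $G\subseteq C\times\mathbb R^d$ be a $P_0$-set whose first projection is dense in $C$. Then either the second projection of $G$ lies on a line, or there are a symmetric positive semidefinite $M$ and a vector $b$ such that $\theta=Mt+b$ for all $(t,\theta)\in G$.*

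Under boundedness conditions, the converse of Theorem 1 holds.

**Theorem 3.** *The TS generated by $\delta$ is admissible in each of the following cases:*

*(a) $C$ is bounded and $\delta$ is of affine type;*

*(b) $\delta$ is of line type and takes values in a compact subset of $N$.*

Part (b) follows by a short reduction to the sign-change argument of Karlin [11].

**Example 3.** (Finite parameter spaces) If $\Theta$ is finite, estimators of affine type are constant. A logically-consistent TS is then admissible if, and only if, its estimator is of line type. With three non-collinear states of nature, one state must be rejected almost surely.

## 4. The Normal Mean

After a linear change of coordinates, a normal sample with known covariance has $T\sim N_d(\theta,I)$, where $T$ is the standardized sample mean. Here $C$ is unbounded, and Example 1 shows that being of affine type is no longer enough.

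**Theorem 4.** *Let $T\sim N_d(\theta,I)$ and $\Theta=\mathbb R^d$, with $d\ge1$.*

*(a) If $\theta_0\in\mathbb R^d$ and $M$ is symmetric with eigenvalues in $[0,1]$, then*
$$\delta=\theta_0+M(T-\theta_0)\tag{2}$$
*generates an admissible TS.*

*(b) If $\delta$ generates an admissible TS and is not almost surely confined to a line, then it has the form (2) almost surely.*

The estimators (2) are the posterior means under normal priors centered at $\theta_0$. Eigenvalue 1 corresponds to a flat direction of the prior, and eigenvalue 0 to a degenerate one. Under quadratic loss, Cohen [15] proved that $MT$ is an admissible estimator exactly when $M$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal 1. For testing schemes the last condition disappears, but non-affine estimators are excluded unless they are confined to a line.

**Example 4.** (Stein's phenomenon reversed) For every $d$ and every Borel set $A\subseteq\mathbb R^d$, the test that accepts $A$ when the sample mean lies in $A$ is admissible. For $d\ge3$, the James–Stein estimator [16] has smaller quadratic risk than the sample mean, yet it generates a dominated test of some open hypothesis. For $d\ge2$, so does coordinatewise soft thresholding.

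**Example 5.** (Maximum likelihood) Consider any continuous exponential family with $d\ge2$ and $\Theta=N$. The map $\nabla\kappa$ is a diffeomorphism from $N$ onto $C$, and the maximum likelihood estimator is $(\nabla\kappa)^{-1}(T)$ [17]. It is not confined to a line, and it is affine only if $\kappa$ is quadratic. By Theorems 1 and 4, it generates an admissible TS if, and only if, $T$ is normal with a fixed covariance matrix.

## 5. Bayes Tests under a Single Prior

A TS is *generated by the losses $(L_A)$ with respect to a prior $\pi$* if each $\varphi_A(x)$ minimizes the posterior expectation of $L_A$. As in [5], the posterior is assumed to exist, and these expectations to be finite, at every $x$. Theorem 5 of [5] says that each family of strict losses fails to be logically consistent for some prior. A decision-maker with only one prior might still hope to tailor the losses to it.

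**Theorem 5.** *(a) Suppose that strict losses generate a logically-consistent TS with respect to $\pi$. Then the values of the corresponding estimator are atoms of $\pi$ and lie on one line. If $C=\mathbb R^d$, then $\pi$ itself is concentrated on that line.*

*(b) If $\pi$ is supported on finitely many collinear points, then some strict losses generate a logically-consistent TS that accepts each of these points with positive probability.*

For priors without atoms, Part (a) reflects the familiar conflict between consonance and partitions into improbable hypotheses [18]. Its content lies in the atomic case. For instance, a finitely supported prior for a normal mean is compatible with logically-consistent Bayes tests exactly when its support is collinear.

## 6. Conclusions

Full logical consistency can be combined with admissibility under ordinary losses, and for a normal mean the most familiar scheme achieves this in every dimension. The combination is rigid, however. It forces the estimator to be affine or one-dimensional, and an unknown variance already removes every estimator that is not confined to a line.

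Three problems are not settled here. First, we have not determined which estimators of line type are admissible without the compactness assumption of Theorem 3(b). Second, when $C$ is unbounded, we have not described the admissible estimators of affine type for general non-normal families. Third, Theorem 2 does not cover discrete data. The sign-reversal argument of Appendix B does apply to such data. For trinomial sample proportions, the relevant determinants are the principal minors of the Bernstein collocation matrix, and negative ones were recently found in degrees 41 [19] and 24 [20]. At those sample sizes, the sample proportions therefore generate an inadmissible TS.

## Appendix

### A. Proof of Lemma 1

A TS generated by an estimator clearly has the three properties. Conversely, fix $x$. Coherence and invertibility imply that $\Theta$ is accepted and $\emptyset$ is rejected. Consonance and invertibility imply that countable intersections of accepted sets are accepted.

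For each $n$, partition $\Theta$ into countably many Borel sets of diameter at most $1/n$. By consonance, one of them is accepted. The intersection of these sets over $n$ is accepted, so it is a singleton $\{\delta(x)\}$. Coherence and invertibility now give $\varphi_A(x)=\mathbb I(\delta(x)\notin A)$. Finally, $\{\delta\in A\}=\{\varphi_A=0\}$ is measurable. ∎

### B. Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix C.

A real matrix with negative determinant has a negative eigenvalue. Restricting a corresponding eigenvector to its support, we see that if $G$ is not a $P_0$-set, there are finitely many $(t_i,\theta_i)\in G$, with distinct $t_i$, and reals $c_i$ such that
$$c_iU(\theta_i)<0\ \text{ for all }i,\qquad\text{where }U(\theta)=\sum_jc_je^{\langle t_j,\theta\rangle}.\tag{3}$$

Let $G$ be the support, in $C\times\mathbb R^d$, of the law of $(T,\delta)$. Its first projection is dense in $C$. Suppose that (3) occurs. For small $\varepsilon>0$, choose disjoint sets $E_i\subseteq\{|T-t_i|+|\delta-\theta_i|<\varepsilon\}$ with $0<\mu(E_i)<\infty$, and put
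$$h=\sum_i\frac{c_i\,\mathbb I_{E_i}}{\mu(E_i)},\qquad U_\varepsilon(\theta)=\int h\,e^{\langle\theta,T\rangle}d\mu.$$
The continuous functions $U_\varepsilon$ converge to $U$ locally uniformly. For small $\varepsilon$, therefore, $c_iU_\varepsilon(\delta(x))<0$ for all $x\in E_i$.

Let $A=\{\theta\in\Theta:U_\varepsilon(\theta)<0\}$. Then $\varphi_A=0$ wherever $h>0$, and $\varphi_A=1$ wherever $h<0$. Hence $\psi=\varphi_A+h/\sup|h|$ is a randomized test. The difference $\mathbb E_\theta(\psi-\varphi_A)$ has the sign of $U_\varepsilon(\theta)$, and it is nonzero at $\theta=\delta(x)$ for $x\in E_1$. So $\psi$ dominates $\varphi_A$, a contradiction.

Thus $G$ is a $P_0$-set. By Theorem 2, either $\delta$ is of affine type, or all points of $G$ have the form $(t,b+\lambda\omega)$. In the second case, the determinants of order two give $(\lambda-\lambda')\langle\omega,t-t'\rangle\ge0$. The function
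$$f(s)=\sup\{\lambda:(t,b+\lambda\omega)\in G,\ \langle\omega,t\rangle<s\}$$
is then finite and non-decreasing on the open interval $\langle\omega,C\rangle$. Each point of $G$ satisfies $f(s)\le\lambda\le f(s+)$ with $s=\langle\omega,t\rangle$. Since $f$ has countably many jumps and $\langle\omega,T\rangle$ has a density, $\delta$ is of line type. ∎

### C. Proof of Theorem 2

The $P_0$ property passes to closures. It is also preserved by translating either coordinate, which multiplies rows and columns by positive numbers. Translate three points of a $P_0$-set to $(0,0)$, $(a,\alpha)$ and $(y,\eta)$. The determinants of orders two and three give
$$\langle a,\alpha\rangle\ge0,\qquad (e^{\langle a,\eta\rangle}-1)(e^{\langle y,\alpha\rangle}-1)\le(e^{\langle a,\alpha\rangle}-1)(e^{\langle y,\eta\rangle}-1).$$
We call the first inequality *monotonicity*. Since $(e^z-1)/z$ is positive and continuous, the second gives
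$$\langle a,\eta\rangle\langle y,\alpha\rangle\le K\langle a,\alpha\rangle,\tag{4}$$
where $K$ depends only on a bound for the four vectors.

**Step 1.** *If $d\ge2$ and the second projection of $G$ lies in no hyperplane, then the closure of $G$ in $C\times\mathbb R^d$ is the graph of a continuous injective map $F:C\to\mathbb R^d$.*

(For a related regularity result on monotone maps, see [21].) Replace $G$ by this closure. Given $t_0\in C$, choose finitely many $(y_k,\eta_k)\in G$ such that the convex hull of the $y_k$ contains a ball of radius $2\rho$ about $t_0$. If $(t,\theta)\in G$ and $|t-t_0|<\rho$, monotonicity gives
$$\rho|\theta|\le\max_k\langle\theta,y_k-t\rangle\le\max_k\langle\eta_k,y_k-t\rangle.$$
So $G$ is locally bounded, and every $t\in C$ has a nonempty compact set of values.

Call a pair of unit vectors $(u,v)$ a *chord direction* at $(t,\theta)\in G$ if $G$ contains a sequence $(t_n,\theta_n)\to(t,\theta)$ and a bounded sequence $(t_n',\theta_n')$ such that $t_n'-t_n$ and $\theta_n'-\theta_n$ are nonzero and their directions tend to $u$ and $v$. Then $\langle u,v\rangle\ge0$. If equality holds, dividing (4) by $|a||\alpha|$ and passing to the limit gives
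$$\langle u,\eta-\theta\rangle\langle v,y-t\rangle\le0\quad\text{for all }(y,\eta)\in G.$$
We claim that the following situation cannot occur:

(∗) $\langle u,v\rangle=0$, the pair $(u,v)$ is a chord direction at $(t,\theta)$, and $(-u,v)$ or $(u,-v)$ is a chord direction at a point $(t',\theta')$ with $\langle v,t'-t\rangle=\langle u,\theta'-\theta\rangle=0$.

Indeed, (∗) would give $\langle u,\eta-\theta\rangle=0$ for all $(y,\eta)\in G$ with $y$ outside the hyperplane $t+v^\perp$. For $y$ in that hyperplane, apply monotonicity to $(y,\eta)$ and to points of $G$ whose first coordinates approach $y\pm\varepsilon u$ from outside it. This yields $\pm\langle u,\theta-\eta\rangle\ge0$. The second projection would then lie in $\theta+u^\perp$, contrary to the assumption.

*Each $t$ has one value.* For each unit vector $w$, let $\theta(w)$ be a limit point, as $\varepsilon\downarrow0$, of values at $t+\varepsilon w$. By monotonicity, $\theta(w)$ maximizes $\langle w,\cdot\rangle$ among the values at $t$.

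Suppose that $w_n\to w$ with $\theta(w_n)\ne\theta(w)$. Along a subsequence, $\theta(w_n)\to\theta'$ and the direction of $\alpha_n=\theta(w_n)-\theta(w)$ tends to some $v$. From $\langle w_n,\alpha_n\rangle\ge0\ge\langle w,\alpha_n\rangle$, we get $\langle w,v\rangle=\langle w,\theta'-\theta(w)\rangle=0$. Join $(t,\theta(w))$ to a point of $G$ over the ray $t+\varepsilon w_n$ whose value is within $|\alpha_n|/n$ of $\theta(w_n)$. This gives the chord direction $(w,v)$ at $(t,\theta(w))$. Joining $(t,\theta(w_n))$ to points over the ray $t+\varepsilon w$ in the same way gives $(w,-v)$ at $(t,\theta')$. This is (∗).

So $\theta(\cdot)$ is locally constant on the sphere, which is connected, and hence it is constant. One value at $t$ thus maximizes every linear functional, so it is the only value $F(t)$. The map $F$ is locally bounded with closed graph, hence continuous.

*The map $F$ is injective.* Suppose that $F(t)=F(t')=\theta$, and let $u$ be the direction of $t'-t\ne0$. If $F$ is not constant near the midpoint, take $y_n$ tending to the midpoint with $F(y_n)\ne\theta$, such that the direction of $F(y_n)-\theta$ tends to some $v$. Then $(u,v)$ is a chord direction at $(t,\theta)$, and $(-u,v)$ is one at $(t',\theta)$. This forces $\langle u,v\rangle=0$ and gives (∗).

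Hence the interior $O$ of $\{F=\theta\}$ is nonempty. Since $O\ne C$, some open ball $B\subseteq O$ has a boundary point $z\in C\setminus O$. Take $y_n\to z$ with $F(y_n)\ne\theta$ and a limiting direction $v$ as before. Let $u$ be a unit vector tangent to $B$ at $z$. There are $t_m\to z$ in $B$ such that the direction of $z-t_m$ tends to $u$. Joining $t_m$ to a point $y_n$ with $|y_n-z|\le|z-t_m|/m$ shows that $(u,v)$ is a chord direction at $(z,\theta)$. The same holds for $(-u,v)$, and again we have (∗).

**Step 2.** *Collapsing parallel lines.*

In Steps 2–4, $d=2$ and $F=(F_1,F_2)$ is a continuous injective map on $C$ whose graph is a $P_0$-set. Lines in the domain are understood to be intersected with $C$. Call a line with direction $\omega$ *active* if $\langle\omega,F\rangle$ is not constant on it. This is an open condition.

Given an active line, use orthonormal coordinates $(r,s)$ in which $\omega=(0,1)$, and let $\ell_r$ be the vertical line with abscissa $r$. The function $F_2$ is non-decreasing on each $\ell_r$. There are an open interval $J$ containing the abscissa of the given line, and numbers $s^-<s^+$ and $c$, such that $J\times[s^-,s^+]\subseteq C$ and
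$$F_2(r,s^-)<c<F_2(r,s^+)\quad\text{for }r\in J.$$
Let $p(r)=(r,s(r))$ be the highest point of $\ell_r$ at which $F_2=c$. We claim that
$$G'=\{(p(r),F(y)):r\in J,\ y\in\ell_r,\ F_2(y)\ne c\}$$
is a $P_0$-set. In other words, each line may be collapsed to one point while keeping its values.

Take $y_i=(r_i,z_i)$ with $r_i\in J$ and $F(y_i)=(\xi_i,\zeta_i)$, $\zeta_i\ne c$, for $i=1,\dots,m$. We may assume that the $r_i$ are distinct, since otherwise the determinant for $G'$ has two equal rows. Fix $k$ and levels $c<c_1<\dots<c_k$ close to $c$. Choose $s_{ij}\in(s(r_i),s^+)$ with $F_2(r_i,s_{ij})=c_j$.

The matrix of Definition 4 for these $mk$ auxiliary points is nonsingular. To see this, suppose that
$$\sum_ie^{r_i\xi}Q_i(\zeta),\qquad Q_i\in\operatorname{span}\{e^{s_{ij}\zeta}:j\le k\},$$
vanishes at all their images $(\xi,\zeta)$. For fixed $j$, the $m$ images at height $c_j$ have distinct first coordinates, by injectivity. A nontrivial combination of $m$ distinct real exponentials has fewer than $m$ real zeros, so $Q_i(c_j)=0$ for all $i$ and $j$. By the same fact, each $Q_i$ is trivial.

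This matrix therefore has positive determinant. After adjoining $y_1,\dots,y_m$, its Schur complement has non-negative determinant. The $(i,l)$ entry of that complement is the error, at $F(y_l)$, in interpolating $e^{r_i\xi+z_i\zeta}$ at the auxiliary images by the functions just displayed. By uniqueness of the interpolant, the entry equals $e^{r_i\xi_l}R_i(\zeta_l)$. Here $R_i$ is $e^{z_i\zeta}$ minus its interpolant at $c_1,\dots,c_k$ from $\operatorname{span}\{e^{s_{ij}\zeta}:j\le k\}$.

Let $c_k\downarrow c$, so that $s_{ij}\to s(r_i)$. Divide by $e^{s(r_i)\zeta}$, and take divided differences both in the exponents and in the nodes. The basis then converges to $1,\zeta,\dots,\zeta^{k-1}/(k-1)!$, and the interpolation conditions converge to those of Taylor interpolation at $c$. The limiting linear system is nonsingular. Writing $a_i=z_i-s(r_i)$ and $E_k(z)=\sum_{n\ge k}z^n/n!$, we obtain
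$$R_i(\zeta)\to e^{s(r_i)\zeta+a_ic}\,E_k\big(a_i(\zeta-c)\big),$$
and hence
$$\det\Big[e^{\langle p(r_i),F(y_l)\rangle}E_k\big(a_i(\zeta_l-c)\big)\Big]_{i,l=1}^m\ge0.$$
By monotonicity, $a_i(\zeta_i-c)>0$ for each $i$. Dividing row $i$ by $a_i^k/k!$ and column $l$ by $(\zeta_l-c)^k$ therefore preserves the sign of the determinant. Since $k!\,E_k(z)/z^k\to1$ as $k\to\infty$, the claim follows.

**Step 3.** *The sets $F(\ell_r)$, $r\in J$, lie on parallel non-horizontal lines, which are orthogonal to every difference $p(r')-p(r)$.*

Fix $r\in J$. Choose $r_n\to r$, $r_n\neq r$, such that the direction of $p(r_n)-p(r)$ tends to some $u$. Let $y,y'\in\ell_r$ have $F_2\ne c$, and put $y_n'=y'+(r_n-r,0)$. For large $n$, the points
$$(p(r),F(y))\quad\text{and}\quad(p(r_n),F(y_n'))\tag{5}$$
belong to $G'$. Monotonicity gives $\langle u,F(y')-F(y)\rangle\ge0$ in the limit, and exchanging $y$ and $y'$ gives equality. All these images thus lie on a line $\Lambda_r\perp u$. This line is not horizontal, because it has points above and below height $c$.

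The rest of $\ell_r$ is the compact segment on which $F_2=c$. By continuity, both its endpoints map to the point of $\Lambda_r$ at height $c$. By injectivity, the segment is the single point $p(r)$. Hence $F(\ell_r)\subseteq\Lambda_r$.

For $r'\in J\setminus\{r\}$, apply (4) to the two points (5) and the third point $(p(r'),F(p(r')))$, which lies in the closure of $G'$. Divide by $|p(r_n)-p(r)|$ and pass to the limit. Since $\langle u,F(y)\rangle=\langle u,F(p(r))\rangle$, the result is
$$\langle u,F(p(r'))-F(p(r))\rangle\,\langle p(r')-p(r),F(y')-F(y)\rangle\le0.$$
The first factor is nonzero, because $F(p(r'))-F(p(r))$ is a nonzero horizontal vector. Exchanging $y$ and $y'$ shows that the second factor vanishes. Thus $p(r')-p(r)$ is orthogonal to $\Lambda_r$ and, by symmetry, to $\Lambda_{r'}$.

**Step 4.** *In the plane, $F$ is affine with symmetric linear part.*

Suppose first that no line is active, and translate so that $0\in C$ and $F(0)=0$. Then $\langle F(t)-F(t'),t-t'\rangle=0$ for all $t,t'$. It follows that $\langle F(t),t'\rangle=-\langle F(t'),t\rangle$, so $F$ is linear and skew-symmetric. It is nonzero by injectivity. The points $(\varepsilon,0)$, $(0,\varepsilon)$, $(-\varepsilon,0)$, $(0,-\varepsilon)$ give a circulant matrix with first row $(1,e^q,1,e^{-q})$, where $q\ne0$. Its determinant is $-16\sinh^4q<0$, a contradiction.

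So there is an active line. Translate so that it passes through $0$ and $F(0)=0$. Choose three distinct active lines through $0$, with direction vectors scaled to be $\omega$, $\omega'$ and $\omega+\omega'$. By Step 3, near $0$, segments in these directions map into lines with fixed directions $\nu$, $\nu'$ and $\nu''$. No two of these are parallel, since otherwise the images of two segments through $0$ would overlap. Therefore, for small arguments,
$$F(\sigma\omega+\tau\omega')=f(\sigma)\nu+g(\tau)\nu',\qquad f(\sigma+\rho)-f(\sigma)=\gamma\,[g(\tau+\rho)-g(\tau)],$$
with a constant $\gamma\ne0$. The increments of the continuous functions $f$ and $g$ do not depend on the base point, so both functions are linear. Thus $F(t)=Mt$ on a ball $B$, with $M$ invertible. Step 3 also gives $\langle\omega,M\omega\rangle\ne0$.

Consequently, apart from at most two directions, every line meeting $B$ is active. By Step 3, $F$ maps such a line into a line, which must be its image under $M$. Each $t\in C$ lies on two such lines, whose images under $M$ meet only at $Mt$. Hence $F(t)=Mt$ on all of $C$.

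Finally, for $r'\ne r$, the vector $w=p(r')-p(r)$ is independent of $\omega$. We have $\langle\omega,Mw\rangle=0$ by the definition of $p$, and $\langle w,M\omega\rangle=0$ by Step 3. So $M$ is symmetric.

**Step 5.** *Arbitrary dimension.*

Suppose that the second projection of $G$ is not on a line. Translate it to contain $0$, and let $V$ be its span. Projecting the first coordinates orthogonally onto $V$ changes no determinant, and the conclusion for the projected set implies it for $G$. So assume that $V=\mathbb R^d$ with $d\ge2$, and take $F$ from Step 1.

For $t_0\in C$ and a two-dimensional subspace $E$, let $F_E(y)$ be the orthogonal projection of $F(t_0+y)$ onto $E$, for $y\in E\cap(C-t_0)$. Its graph is a $P_0$-set. If its range is not on a line, Steps 1–4 show that $F_E$ is affine with symmetric linear part. Otherwise, monotonicity and continuity give $F_E(y)=b+f(\langle\omega,y\rangle)\omega$ with $f$ continuous. In both cases $F_E$ is a gradient.

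The integral of $F$ around every triangle in $C$ therefore vanishes. So $F=\nabla\Phi$, and $\Phi$ is convex by monotonicity. If $\langle F(t')-F(t),t'-t\rangle=0$, then $\Phi$ is affine on $[t,t']$, and $t'$ minimizes $\Phi-\langle F(t),\cdot\rangle$. This gives $F(t')=F(t)$, and so $t'=t$. Hence each $F_E$ is injective, which excludes the second case.

Every $F_E$ is thus affine, so $\langle w,F\rangle$ is affine along every segment for every $w$. Hence $F$ is affine. As the gradient of a convex function, it has a symmetric positive semidefinite linear part. ∎

### D. Proof of Theorem 3

Let $\psi$ satisfy (1), and put $h=\psi-\varphi_A$ and $U(\theta)=\mathbb E_\theta h$. Then
$$h\ge0\text{ on }\{\delta\in A\},\qquad h\le0\text{ on }\{\delta\notin A\},\qquad h(x)\,U(\delta(x))\le0.\tag{6}$$
It suffices to show that $h=0$ almost surely.

(a) Let $S=M^{1/2}T$, and consider the finite signed measure $d\nu=h\,e^{\langle b,T\rangle}d\mu$. By (6),
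$$0\ge\iint e^{\langle S(x),S(y)\rangle}\nu(dx)\nu(dy)=\sum_\alpha\frac1{\alpha!}\Big(\int S^\alpha d\nu\Big)^2,$$
where $\alpha$ ranges over multi-indices. All the moments vanish and $S$ is bounded, so the image of $\nu$ under $S$ is zero. The event $\{\delta\in A\}$ is determined by $S$, so both it and its complement have $\nu$-measure zero. By (6), $h=0$ almost surely.

(b) Let $S=\langle\omega,T\rangle$. The function $\lambda\mapsto U(b+\lambda\omega)$ is analytic near a compact interval containing the range of $f$. If it vanishes identically, uniqueness of Laplace transforms gives $\mathbb E_\theta(h\mid S)=0$ for $\theta$ on the corresponding segment, and (6) gives $h=0$.

Otherwise it has finitely many zeros in that interval. Between them, its sign determines whether a point $b+\lambda\omega$ of $\Theta$ belongs to $A$. Since $f$ is monotone, there are points $s_1<\dots<s_r$ dividing $\langle\omega,C\rangle$ into intervals $J_0,\dots,J_r$ on which $\varphi_A$ is almost everywhere constant, with alternating values. Choose a value $\lambda_j$ of $f$ on $J_j$ such that $\theta_j=b+\lambda_j\omega$ lies in $\Theta$ and produces that decision. Then $\lambda_0<\dots<\lambda_r$.

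Take a nontrivial $q(s)=\sum_{j=0}^ra_je^{\lambda_js}$ vanishing at $s_1,\dots,s_r$. By Descartes' rule for exponential sums, its real zeros, counted with multiplicity, number at most the sign changes of $(a_j)$. So the $a_j$ alternate strictly in sign, the zeros are exactly $s_1,\dots,s_r$ and are simple, and $q$ has the sign of $a_j$ on $J_j$. Normalize $q$ so that $a_j>0$ exactly when $\theta_j\in A$. Then $h\,q(S)\ge0$ almost surely, while (1) gives
$$\int h\,q(S)\,e^{\langle b,T\rangle}d\mu=\sum_ja_je^{\kappa(\theta_j)}U(\theta_j)\le0.$$
Hence $h=0$ almost surely. ∎

### E. Proof of Theorem 4

Let $g_\tau$ be the $N_d(0,\tau I)$ density.

**Lemma 2.** *If $h:\mathbb R^d\to\mathbb R$ is bounded and measurable, and $h\cdot(g_1*h)\le0$ almost everywhere, then $h=0$ almost everywhere.*

*Proof.* Put $v=g_{1/2}*h$. This function and all its derivatives are bounded. By completeness of the normal family, it suffices to show that $v=0$. Suppose not. For $R\ge1$, define
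$$W(x)=\exp\big(-\sqrt{1+|x|^2/R^2}\,\big),\qquad B_n^2=\sum_{|\alpha|\le n}\int W(\partial^\alpha v)^2.$$
Below, $K$ denotes constants that do not depend on $R$. We have
$$|\partial^\alpha W|\le KR^{-|\alpha|}W,\qquad W(x+z)\le e^{|z|}W(x),\qquad\int W\le KR^d.$$
Thus $B_d\le KR^{d/2}$. Also, $B_0$ is bounded away from zero, because $W$ increases with $R$.

Integration by parts gives $B_n^2\le KB_{n-1}B_{n+1}$ for $1\le n<d$. So the sequence $\log B_n+\frac12n^2\log K$ is convex, and
$$B_n\le KB_0^{1-n/d}B_d^{n/d}\le KB_0R^{n/2},\qquad1\le n\le d.\tag{7}$$

Taylor's formula for $W(x-z)$, to order $d$, gives
$$g_{1/2}*(Wh)=Wv+\sum_{1\le|\alpha|\le d}\frac{\partial^\alpha W}{\alpha!}\,\big[((-z)^\alpha g_{1/2})*h\big]+O(R^{-d-1}W).$$
Each bracket is a fixed linear combination of derivatives of $v$ of order at most $|\alpha|$. By the hypothesis, the Cauchy–Schwarz inequality and (7),
$$\begin{aligned}0\ge\int Wh\,(g_1*h)=\int v\,[g_{1/2}*(Wh)]&\ge B_0^2-K\sum_{n=1}^dR^{-n}B_0B_n-\frac KR\\&\ge B_0^2\,(1-KR^{-1/2})-\frac KR.\end{aligned}$$
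This is false for large $R$. ∎

**Part (a).** Translate so that $\theta_0=0$, and take $h$ as in (6). Its sign is determined by $MT$. By sufficiency, we may therefore replace $h$ by $\mathbb E(h\mid T)$, which vanishes almost surely only if $h$ does. Then $h$ is a bounded function on $\mathbb R^d$ with $h(t)(g_1*h)(Mt)\le0$.

For the same reason, we may average $h$ over $\ker M$ with standard normal weights and work on the range of $M$. If $M=0$, the average is a number whose square is non-positive, and we are done. Otherwise we have reduced to the case of invertible $M$. Define $k$ by
$$k(M^{1/2}y)=h(y)\,e^{-\langle y,(I-M)y\rangle/2}.$$
It is bounded, because $I-M$ is positive semidefinite. The identity
$$|y-Mt|^2=\langle y-t,M(y-t)\rangle+\langle y,(I-M)y\rangle-\langle t,(M-M^2)t\rangle$$
shows that $(g_1*h)(Mt)$ and $(g_1*k)(M^{1/2}t)$ have the same sign. Thus $k\cdot(g_1*k)\le0$, and Lemma 2 gives $h=0$.

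**Part (b).** By Theorem 1, $\delta=MT+b$ with $M$ symmetric and positive semidefinite. If $\delta$ is not of the form (2), then $M$ has a unit eigenvector $\omega$, with eigenvalue $\lambda$, such that either $\lambda>1$, or $\lambda=1$ and $\langle\omega,b\rangle\ne0$. Put $\beta=\langle\omega,b\rangle$. It suffices to find a nonzero continuous $h:\mathbb R\to[-1,1]$ with
$$(g_1*h)(\lambda s+\beta)=-\rho(s)h(s),\qquad\rho>0.\tag{8}$$
Indeed, for $A=\{\theta:(g_1*h)(\langle\omega,\theta\rangle)<0\}$, the test $\varphi_A+h(\langle\omega,T\rangle)$ then dominates $\varphi_A$, as in Example 1.

If $\lambda=1$, take $h(s)=\cos(\pi s/\beta)$.

If $\lambda>1$, move the origin to the fixed point of $s\mapsto\lambda s+\beta$, so that $\beta=0$. Let $\gamma=2\pi/(2n+1)$, with $n\ge1$ so large that $z=\lambda e^{-i\gamma}$ has real part greater than 1. With $Z$ standard normal, consider the operator
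$$Q(s)\mapsto\mathbb E\,Q(e^{i\gamma}s+z^{-1/2}Z)$$
on complex polynomials of degree at most $n$. It is triangular with diagonal $1,e^{i\gamma},\dots,e^{in\gamma}$. Let $Q\ne0$ be an eigenvector for $e^{in\gamma}$. The function $H(s)=Q(s)e^{(1-z)s^2/2}$ is bounded, and completing the square gives
$$(g_1*H)(y)=z^{-1/2}e^{-y^2/2+y^2/(2z)}\,\mathbb E\,Q(y/z+z^{-1/2}Z).$$
Since $e^{i(n+1/2)\gamma}=-1$, it follows that
$$(g_1*H)(\lambda s)=-\lambda^{-1/2}e^{-|z-1|^2s^2/2}H(s).$$
The multiplier is real, so a suitable multiple of the real or the imaginary part of $H$ satisfies (8). ∎

### F. Proof of Theorem 5

(a) Let $\delta$ generate the TS, and put
$$D_A(t)=\int[L_A(1,\theta)-L_A(0,\theta)]\,e^{\langle\theta,t\rangle-\kappa(\theta)}\pi(d\theta).$$
Accepting $A$ at $x$ requires $D_A(T(x))\ge0$, and rejecting it requires $D_A(T(x))\le0$. Taking $A=\{\delta(x)\}$ shows that $\delta(x)$ is an atom of $\pi$.

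Suppose that $G=\{(T(x),\delta(x)):x\in\mathcal X\}$ is not a $P_0$-set. Take $U$ from (3), and let $A=\{\theta\in\Theta:U(\theta)<0\}$. Then $c_i>0$ exactly when $\theta_i\in A$, so
$$0\le\sum_ic_iD_A(t_i)=\int[L_A(1,\theta)-L_A(0,\theta)]\,U(\theta)\,e^{-\kappa(\theta)}\pi(d\theta).$$
The integrand is non-positive, and it is negative at the atom $\theta_1$. This is a contradiction.

Theorem 2 therefore applies. Since $\delta$ has countably many values, it cannot equal $MT+b$ with $M\ne0$. So its values lie on a line $\Lambda=b+\mathbb R\omega$.

Now let $C=\mathbb R^d$. The hypothesis $A=\Lambda\cap\Theta$ is always accepted. With $d\nu=|L_A(1,\cdot)-L_A(0,\cdot)|\,e^{-\kappa}d\pi$, this gives
$$\int_{\Theta\setminus\Lambda}e^{\langle\theta-b,t\rangle}d\nu\le\int_{\Theta\cap\Lambda}e^{\langle\theta-b,t\rangle}d\nu$$
for a dense set of $t$. Both sides are convex and finite on that set, so they are finite and continuous everywhere, and the inequality holds for all $t$. For $w\perp\omega$, the right side is constant along $t=\rho w$. Letting $\rho\to\pm\infty$ gives $\langle\theta-b,w\rangle=0$ for $\nu$-almost all $\theta$. Taking $w$ in a basis of $\omega^\perp$, and using strictness of the loss, we obtain $\pi(\Theta\setminus\Lambda)=0$.

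(b) Write the support points as $\theta_j=b+\lambda_j\omega$. Let $f$ be a non-decreasing right-continuous step function whose values are the $\lambda_j$, each taken on a subinterval of $\langle\omega,C\rangle$ of positive length. Put $\delta=b+f(\langle\omega,T\rangle)\omega$.

Fix $A$. Add up the normalized functions $q$ of Appendix D(b) over all choices of one value of $f$ from each interval of constant decision. In the sum $\sum_ja_je^{\lambda_js}$, we have $a_j>0$ for $\theta_j\in A$ and $a_j<0$ otherwise. The sum is non-negative where $A$ is accepted and non-positive where it is rejected.

Give correct decisions loss 0. Give wrong decisions loss $|a_j|e^{\kappa(\theta_j)}/\pi(\{\theta_j\})$ at $\theta_j$, and loss 1 off the support. These losses are strict, and
$$D_A(t)=e^{\langle b,t\rangle}\sum_ja_je^{\lambda_j\langle\omega,t\rangle}.$$
Hence $\mathbb I(\delta\notin A)$ is a Bayes test for every $A$. ∎
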